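# From Few Samples to Few Mistakes: A Quadratic Law for Tolerant Rotation-Invariant Learning via Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

In general, a class that can be learned from a few random examples need not be learnable online or under differential privacy. We show that this gap closes for data in the Euclidean unit ball under two conditions. The learner must be rotation invariant, as the nearest neighbour (NN) rule is, and it must succeed under every distribution that stays within distance $\tau$ of the labelled domain of a target. If $m$ examples suffice for such a learner, then in any dimension the same targets can be learned online with $O(m^2/\tau^2)$ mistakes. For $\alpha\le1$ they can also be learned to constant accuracy with pure $\alpha$-differential privacy from $O(m^2/(\alpha\tau^2))$ examples. Nothing is assumed about the form of the targets. The proof shows that a compressive NN classifier, trained on pure noise, is accurate with probability $\exp(-O(m^2/\tau^2))$. We then construct classes that attain all these bounds up to constant factors, for small $\tau$, $m\gtrsim\log(1/\tau)$ and large enough dimension. Our learners are not computationally efficient.

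**Keywords:** Random projection, Nearest Neighbours, Rotation invariance, Mistake bounds, Differential privacy

## 1. Introduction

When a method generalises from a small sample in a very high dimensional space, what does that tell us about the learning problem? Kabán (2015) studied this for the NN rule. She showed that input geometries which survive a random projection also reduce the sample complexity in the original space, so that the projection can serve purely as a tool of analysis. She conjectured that small sample complexity and learnability from compressive data are closely tied in other learning settings too. She also asked about the effect of small departures from the benign structures.

Results of this kind start from a structure, such as a margin, sparsity or a manifold, and deduce that few examples suffice. We go in the opposite direction. We assume only that some rotation-invariant algorithm learns from few examples, and that it still does so after small departures from the domain. Rotation-invariant algorithms include NN, kernel methods with radial or dot-product kernels, and fully connected networks trained by gradient descent from a Gaussian initialisation (Ng, 2004; Li et al., 2021).

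We show that every such success can be explained by a random projection. There is one distribution over compressive NN classifiers, chosen before any data are seen, that puts a dimension-free amount of mass on accurate classifiers for every target and every input distribution.

This has consequences that sample complexity alone does not have. The independence of the examples can be dropped, and they may be presented in any order by an adversary. The examples can also be kept private. In each case $m$ examples at tolerance $\tau$ turn into a cost of order $m^2/\tau^2$. For small $\tau$ and $m\gtrsim\log(1/\tau)$ we prove that this is the exact worst-case order, jointly in both parameters.

## 2. Preliminaries and Tools

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$ and let $\tau\in(0,1]$. By a rotation we mean any orthogonal map. We write $err_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. All constants hidden in $O(\cdot)$ are absolute.

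**Definition 1 (Invariant class)** *A concept is a closed set $c\subset\mathbb B\times\{0,1\}$, that is, an input domain together with its labels. A class $\mathcal C$ of concepts is invariant if $Uc=\{(Ux,y):(x,y)\in c\}$ belongs to $\mathcal C$ for all $c\in\mathcal C$ and all rotations $U$.*

**Definition 2 (Tolerant dimension)** *Let*
$$c^\tau=\{(z,y)\in\mathbb R^d\times\{0,1\}:\|z-x\|\le\tau\text{ for some }(x,y)\in c\}.$$
*Points $z_1,\dots,z_n$ are $\tau$-shattered by $\mathcal C$ if for every $y\in\{0,1\}^n$ there is a $c\in\mathcal C$ with $(z_i,y_i)\in c^\tau$ for all $i$. The largest such $n$ is denoted by $m_\tau(\mathcal C)$.*

Repeated points are allowed. Hence, if $m_\tau(\mathcal C)$ is finite, no $c^\tau$ gives both labels to the same point. The sets $c^\tau$ are then partial concepts in the sense of Alon et al. (2021), and $m_\tau(\mathcal C)$ is their VC dimension. For example, halfspaces with margin $2\tau$ have $m_\tau=O(\tau^{-2})$.

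**Definition 3 (Causal family)** *A causal family of length $D$ is a set $Y\subset\{0,1\}^D$ together with points $x_t(y)$, for $t\le D$ and $y\in Y$, such that $x_t(y)$ depends only on $y_1,\dots,y_{t-1}$. The path of $y$ is the sequence $(x_t(y),y_t)_{t\le D}$. The Littlestone dimension of $\mathcal C$ is the largest length of a causal family with $Y=\{0,1\}^D$ in which each path lies in some concept of $\mathcal C$.*

**Definition 4 (Privacy)** *A randomised learner is $\alpha$-private if replacing one training example changes the probability of any set of outputs by a factor of at most $e^\alpha$.*

An online learner receives inputs one at a time and predicts each label before seeing it. We use three known results.

**Theorem 5**

*(a) [Haussler et al. (1994); Alon et al. (2021)] For a class of partial concepts of VC dimension at most $m$ on a finite set, there is a predictor $A$ with the following property. Put any $n$ labelled points from one concept in a uniformly random order. Given the first $n-1$ of them, $A$ mispredicts the label of the last with probability at most $m/n$.*

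*(b) [Littlestone (1988); Alon et al. (2021)] If $\mathcal C$ has Littlestone dimension $D$, there is a deterministic online learner that makes at most $D$ mistakes on every sequence lying in a concept of $\mathcal C$. Its prediction depends only on the query and on the set of examples seen so far.*

*(c) [Kasiviswanathan et al. (2011)] For a finite set $H$ of classifiers, there is an $\alpha$-private learner that uses $O\big((\log|H|+\log\frac1\delta)(\frac1{\epsilon^2}+\frac1{\alpha\epsilon})\big)$ examples and, under any distribution, returns with probability at least $1-\delta$ a classifier whose error is within $\epsilon$ of the best in $H$.*

We also need a counting argument. It is a form of the known link between random hypothesis classes and the Littlestone dimension (Feldman & Xiao, 2015).

**Lemma 6** *In a causal family of length $D$, a deterministic online learner makes at most $D/4$ mistakes on at most $2^De^{-D/8}$ of the paths. Consequently, suppose that for each path, a given random classifier makes at most $D/4$ mistakes on it with probability at least $e^{-\Lambda}$. Then*
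$$|Y|\,e^{-\Lambda}\le 2^De^{-D/8}. \tag{1}$$

**Proof** The set of times at which the learner errs determines $y$. Indeed, $y_1,\dots,y_{t-1}$ determine the $t$-th prediction, and knowing whether it is wrong gives $y_t$. By Hoeffding's inequality, at most $2^De^{-D/8}$ subsets of $\{1,\dots,D\}$ have size at most $D/4$. A fixed classifier is a special case of an online learner, so taking expectations gives (1). ■

## 3. Private and online learning of rotation-invariant classes

### 3.1. Rotation-Invariant Learners

Small sample complexity does not in general give mistake bounds or privacy. Thresholds on the line have VC dimension one, yet they are learnable neither online nor privately (Alon et al., 2019). For partial concepts even Littlestone dimension one does not imply private learnability (arXiv:2612.36889). Discretising $\mathbb B$ removes these obstacles, but gives bounds that grow with $d$.

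Dimension-free bounds have been obtained one class at a time. The Perceptron bound (Novikoff, 1962) covers halfspaces with a margin. Following the use of random projection for robust concepts by Arriaga & Vempala (2006), private learners were given for margin halfspaces (Nguyen et al., 2020), and for kernel classifiers and neural networks (Bassily et al., 2022). These arguments rely on the linear or layered form of the hypotheses. In abstract spaces, margin learnability need not reduce to linear classification at all (Ashlagi et al., 2026). We are not aware of an earlier dimension-free mistake bound or privacy guarantee for arbitrary invariant classes.

A learner is *invariant* if the law of its prediction is unchanged when the same rotation is applied to the training inputs and to the query. Such a learner handles all rotations of any problem that it handles, as observed by Ng (2004) and Li et al. (2021). This identifies $m_\tau$ as the relevant sample complexity.

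**Proposition 7** *Let $\mathcal C$ consist of all rotations of the concepts in an arbitrary family $\mathcal C_0$.*

*(a) Suppose an invariant learner has expected error at most $1/4$ from $N$ examples, under every distribution on $c^\tau$, for every $c\in\mathcal C_0$. Then $m_\tau(\mathcal C)\le2N$.*

*(b) If $m_\tau(\mathcal C)\le m$, then some invariant learner has expected error at most $1/4$ from $4m$ examples, under every distribution on $c^{\tau/2}$, for every $c\in\mathcal C$.*

**Proof** (a) By invariance the guarantee holds for all $c\in\mathcal C$. Take the uniform distribution on $n$ shattered points with uniformly random labels. The index of the query is absent from the sample with probability at least $1-N/n$, and its label is then independent of the prediction. Hence $\frac12(1-N/n)\le\frac14$.

(b) Apply one uniformly random rotation to all inputs, round them to a finite $\tau/2$-net of $2\mathbb B$, and use Theorem 5(a). ■

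### 3.2. Compressive Nearest Neighbour Trained on Noise

Fix an invariant class $\mathcal C$ and an integer $m\ge\max\{1,m_\tau(\mathcal C)\}$. Set
$$n=20m,\quad r=\min\{n-1,d\},\quad p=\min\{n,d\},\quad \sigma=\frac{\tau}{8\sqrt n},\quad\kappa=\frac{\sigma}{25}.$$
We identify $\mathbb R^p$ with the first $p$ coordinates of $\mathbb R^d$.

*Prototypes.* Let $\mathcal P$ be a $\tau/2$-net of the ball of radius 2 in $\mathbb R^p$, with $|\mathcal P|\le(9/\tau)^p$. Write $[z]$ for the nearest neighbour of $z$ in $\mathcal P$, with ties broken in a fixed order. Let $A$ be the predictor of Theorem 5(a) for the partial concepts $c^\tau\cap(\mathcal P\times\{0,1\})$, $c\in\mathcal C$.

*Projections.* Let $t_j=2^{-j}$ for $j=1,\dots,J$, where $J$ is the first index with $t_J\le\kappa$. Let $k_j=\lceil5000\,t_j/\kappa^2\rceil$. Since $t_j>\kappa/2\ge\kappa^2$, we have $k_j\le5001\,t_j/\kappa^2$. We use matrices $R_0\in\mathbb R^{r\times d}$ and $R_j\in\mathbb R^{k_j\times d}$, which have $O(m/\tau^2)$ rows in total.

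The matrices $R_1,\dots,R_J$ produce a single number. For $x\in\mathbb B$ and $\rho\in[0,1]$, put $v_j(\rho)=(1-t_j^2)\rho^2+t_j^2\|x\|^2$. Call $\rho$ *plausible* for $x$ if
$$\left|\frac{\|R_jx\|^2}{k_j}-v_j(\rho)\right|\le\frac{\kappa}{11t_j}\,v_j(\rho)\qquad\text{for all }j=1,\dots,J. \tag{2}$$
Let $\hat\rho(x)$ be the smallest plausible value, or $0$ if there is none. Given $g\in\mathbb R^r$ and $g'\in\mathbb R$, define
$$\phi(x)=\Big(\sigma R_0x+\sigma\sqrt{1-\|x\|^2}\,g,\ \ \hat\rho(x)+\sigma g'\Big)\in\mathbb R^p. \tag{3}$$
If $d<n$, then $r=p=d$ and the last coordinate is omitted.

*The classifier.* Given $b_1,\dots,b_{n-1}\in\mathbb R^p$, labels $y_1,\dots,y_{n-1}$, and a rotation $O$ of $\mathbb R^p$, define
$$h(x)=A\Big(([Ob_i],y_i)_{i<n}\,;\ [O\phi(x)]\Big). \tag{4}$$
This is the NN rule on the prototypes $\mathcal P$, labelled by $A$, applied to the features $O\phi(x)$. It sees $x$ only through its norm and its projections.

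Let $\Pi$ be the following distribution of the parameters, and hence of $h$. All parameters are independent. The entries of $R_0,\dots,R_J,g,g'$ are standard Gaussian, $b_i\sim\mathcal N(0,I_p/n)$, the $y_i$ are fair coins, and $O$ is uniform. No data enter into $\Pi$.

### 3.3. Main Result

**Theorem 8** *There is an absolute constant $K$ such that the following holds. Let $\mathcal C$ be an invariant class in any dimension $d$, let $\tau\in(0,1]$, and let $m\ge\max\{1,m_\tau(\mathcal C)\}$ be an integer. Then for every $c\in\mathcal C$ and every distribution $\mathcal D$ on $c$,*
$$\Pr_{h\sim\Pi}\left[err_{\mathcal D}(h)\le\tfrac14\right]\ \ge\ e^{-\Lambda},\qquad\text{where }\Lambda=\frac{Km^2}{\tau^2}. \tag{5}$$

A distribution with this property is essentially a probabilistic representation in the sense of Beimel et al. (2019), and their route leads to a private learner.

**Corollary 9** *Under the conditions of Theorem 8, for all $\alpha>0$ and $\epsilon,\delta\in(0,\frac12]$ there is an $\alpha$-private learner that uses*
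$$O\left(\Big(\frac{m^2}{\tau^2}\log\frac1\epsilon+\log\frac1\delta\Big)\Big(\frac1{\epsilon^2}+\frac1{\alpha\epsilon}\Big)\right) \tag{6}$$
*examples and has the following guarantee. For every distribution $\mathcal D$ on $\mathbb B\times\{0,1\}$ and every $c\in\mathcal C$, with probability at least $1-\delta$ its error is at most $\Pr_{\mathcal D}[(x,y)\notin c]+\epsilon$.*

The idea of the proof is as follows. Up to a rotation, a query is described by its coordinates in the span of the training set and its distance from that span. We tilt $\Pi$ so that $R_0$ reports the coordinates and $R_1,\dots,R_J$ report the distance, and then bound the cost of the tilt. Selecting Gaussian vectors that happen to correlate with a target is familiar from communication complexity (Raz, 1999). Spending the tolerance on random noise appears in Ashtiani et al. (2023).

The main difficulty is that Theorem 5(a) requires the query and the training points to be treated symmetrically, so an accurate estimate of the query is not enough. The map (3) is designed to give the query the same noise law as the training points.

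**Proof** [of Theorem 8]

*Step 1: A symmetric experiment.* Draw $(x_i,y_i)_{i\le n}$ i.i.d. from $\mathcal D$. Choose $\bar x_1,\dots,\bar x_n\in\mathbb R^p$ with the same Gram matrix as $x_1,\dots,x_n$, and set
$$z_i=O(\bar x_i+\sigma\xi_i).$$
Here $O$ is a uniform rotation of $\mathbb R^p$ and the $\xi_i$ are standard Gaussian, independent of each other and of the sample. Any two choices of the $\bar x_i$ differ by a rotation, so the conditional law of $(z_i)_{i\le n}$ does not depend on the choice. Therefore $(z_i,y_i)_{i\le n}$ is exchangeable.

By a Chernoff bound,
$$\Pr[\sigma\|\xi_i\|>\tau/2]=\Pr[\|\xi_i\|^2>16n]\le2^{p/2}e^{-4n}\le e^{-3n}.$$
If none of these $n$ events occurs, then $\|z_i\|\le2$ and $\|[z_i]-O\bar x_i\|\le\tau$ for all $i$. There is a rotation $U$ of $\mathbb R^d$ with $Ux_i=O\bar x_i$ for all $i$, so all the pairs $([z_i],y_i)$ then lie in $(Uc)^\tau$. Since $Uc\in\mathcal C$, exchangeability and Theorem 5(a) give
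$$\Pr\Big[A\big(([z_i],y_i)_{i<n};[z_n]\big)\ne y_n\Big]\le\frac mn+ne^{-3n}\le0.055. \tag{7}$$

*Step 2: The tilted distribution.* Let $S=(x_i,y_i)_{i<n}$. By Gram–Schmidt, choose a $d\times r$ matrix $V=V(S)$ with orthonormal columns whose range contains $x_1,\dots,x_{n-1}$. For $x\in\mathbb B$ put
$$\rho(x)=\|x-VV^Tx\|,\qquad\bar x=(V^Tx,\rho(x))\in\mathbb R^p,$$
again omitting the last coordinate if $d<n$. As $\rho(x_i)=0$ for $i<n$, these $\bar x_1,\dots,\bar x_n$ are a valid choice in Step 1.

Let $Q_S$ be the product distribution on the parameters of (4) in which:

- the labels are those of $S$, and $b_i\sim\mathcal N(\bar x_i,\sigma^2I_p)$;
- $R_0$ is $V^T/\sigma$ plus a standard Gaussian matrix;
- for $j\ge1$, the rows of $R_j$ are i.i.d. $\mathcal N\big(0,\ I_d-(1-t_j^2)VV^T\big)$;
- $g$, $g'$ and $O$ are distributed as under $\Pi$.

*Step 3: The distance is estimated well.* We claim that for every $x\in\mathbb B$,
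$$Q_S\big[\,|\hat\rho(x)-\rho(x)|>\kappa\,\big]\le0.05. \tag{8}$$
Under $Q_S$ the entries of $R_jx$ are i.i.d. centred Gaussians of variance
$$\|x\|^2-(1-t_j^2)\|V^Tx\|^2=v_j(\rho(x)).$$
By Chebyshev's inequality, $\rho(x)$ violates the $j$-th condition in (2) with probability at most
$$\frac2{k_j}\Big(\frac{11t_j}{\kappa}\Big)^2\le\frac{242}{5000}\,t_j.$$
Since $\sum_jt_j\le1$, the value $\rho(x)$ is plausible with probability at least $0.95$.

It remains to show that any two plausible values $\rho\ge\rho'$ differ by at most $\kappa$. This is clear if $\rho\le\kappa$. Otherwise choose $j\le J$ with $t_j\le\rho\le2t_j$. Then $v_j(\rho')\le v_j(\rho)\le2\rho^2$, and (2) gives
$$\tfrac34\,\rho\,(\rho-\rho')\le v_j(\rho)-v_j(\rho')\le\frac{\kappa}{11t_j}\cdot4\rho^2\le\frac{8}{11}\,\kappa\rho.$$
Hence $\rho-\rho'\le\frac{32}{33}\kappa$, which proves (8).

*Step 4: The tilted classifier is accurate.* Draw the sample as in Step 1 and the parameters from $Q_S$. Condition on the sample and on $R_1,\dots,R_J$. Then $\sigma R_0x_n\sim\mathcal N(V^Tx_n,\sigma^2\|x_n\|^2I_r)$, and the term in $g$ raises the covariance to exactly $\sigma^2I_r$.

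It follows that $(b_1,\dots,b_{n-1},\phi(x_n))$ is Gaussian with covariance $\sigma^2I$. Its mean is $(\bar x_1,\dots,\bar x_n)$, except that $\hat\rho(x_n)$ replaces $\rho(x_n)$. If these two numbers differ by at most $\kappa$, the total variation distance from the law of $(\bar x_i+\sigma\xi_i)_{i\le n}$ is at most $\kappa/(\sigma\sqrt{2\pi})\le0.02$. Together with (7) and (8), this gives
$$\mathrm E_S\,\mathrm E_{h\sim Q_S}[err_{\mathcal D}(h)]\le0.055+0.05+0.02=\tfrac18.$$
Fix an $S$ for which the inner expectation is at most $1/8$. By Markov's inequality, the event $\mathcal E=\{err_{\mathcal D}(h)\le\frac14\}$ satisfies $Q_S(\mathcal E)\ge\frac12$.

*Step 5: The cost of the tilt.* The divergence $KL(Q_S\|\Pi)$ is a sum over the independent parameters.

- Each label contributes $\ln2$.
- Since $n\sigma^2=\tau^2/64$, each $b_i$ contributes $\frac p2\big(n\sigma^2-1-\ln(n\sigma^2)\big)+\frac n2\|\bar x_i\|^2\le n\ln\frac8\tau+\frac n2$.
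- The matrix $R_0$ contributes $\|V\|_F^2/(2\sigma^2)\le32n^2/\tau^2$.
- For $j\ge1$, each row of $R_j$ contributes $\frac r2(t_j^2-1-\ln t_j^2)\le nj\ln2$.

The contributions of the last kind add up to at most
$$\frac{5001\,n\ln2}{\kappa^2}\sum_{j\ge1}j2^{-j}=O(n^2/\tau^2).$$
Thus $KL(Q_S\|\Pi)=O(m^2/\tau^2)$. Finally, by the data processing inequality,
$$KL(Q_S\|\Pi)\ge Q_S(\mathcal E)\ln\frac1{\Pi(\mathcal E)}-\ln2\ge\frac12\ln\frac1{\Pi(\mathcal E)}-\ln2,$$
which yields (5). ■

**Proof** [of Corollary 9] We first apply boosting (Freund & Schapire, 1997). Let $\mathcal D'$ be any distribution on $c$, and draw $h_1,\dots,h_T$ independently from $\Pi$, where $T=\lceil9\ln(2/\epsilon)\rceil$. Put
$$w_t(x,y)=2^{|\{s\le t\,:\,h_s(x)\ne y\}|}.$$
Given $h_1,\dots,h_t$, apply Theorem 8 to $\mathcal D'$ reweighted by $w_t$. With probability at least $e^{-\Lambda}$ we obtain $\mathrm E_{\mathcal D'}w_{t+1}\le\frac54\mathrm E_{\mathcal D'}w_t$. The majority vote errs only where $w_T\ge2^{T/2}$. So, with probability at least $e^{-\Lambda T}$, its error under $\mathcal D'$ is at most
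$$\big(5/(4\sqrt2)\big)^T\le e^{-T/9}\le\epsilon/2.$$

Let $H$ be a list of $\lceil e^{\Lambda T}\ln(2/\delta)\rceil$ independent majority votes of this kind. With probability at least $1-\delta/2$, it contains an $h$ with $err_{\mathcal D'}(h)\le\epsilon/2$. Take $\mathcal D'$ to be $\mathcal D$ conditioned on $c$; the claim is trivial if $\mathcal D(c)=0$. Now apply Theorem 5(c) with accuracy $\epsilon/2$ and confidence parameter $\delta/2$. The list does not depend on the data, so the learner is $\alpha$-private. ■

#### 3.3.1. Lipschitz label posteriors

In the setting of Kabán (2015) the labels are noisy and the posterior $\eta(x)=\Pr(y=1\mid x)$ is Lipschitz. If the learner works for all marginals on $\mathbb B$, tolerance is then automatic. Let $h^*$ denote the Bayes classifier.

**Corollary 10** *Let $\mathcal F$ be any family of $L$-Lipschitz functions $\mathbb B\to[0,1]$, with $L\ge1$, and let $\theta\in(0,\frac14]$. Suppose an invariant learner has expected error at most $err(h^*)+\theta/4$ from $N\ge1$ examples, for every $\eta\in\mathcal F$ and every marginal on $\mathbb B$. Then, for the same distributions and any $\delta\in(0,\frac12]$, an $\alpha$-private learner has error at most $err(h^*)+4\theta$ with probability at least $1-\delta$, using*
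$$O\left(\Big(\frac{N^2L^2}{\theta^2}\log\frac1\theta+\log\frac1\delta\Big)\Big(\frac1{\theta^2}+\frac1{\alpha\theta}\Big)\right)$$
*examples.*

**Proof** Let $c_\eta=\{(x,h^*(x)):|\eta(x)-\frac12|\ge\theta\}$. Let $\mathcal C$ consist of all rotations of these concepts, and put $\tau=\theta/(2L)$. We first show that $m_\tau(\mathcal C)\le6N$.

Suppose $z_1,\dots,z_n$ are $\tau$-shattered. Projecting onto $\mathbb B$ preserves this, so assume $z_i\in\mathbb B$. For each $y\in\{0,1\}^n$, some rotated member of $\mathcal F$ has Bayes label $y_i$ and $|2\eta-1|\ge\theta$ at every $z_i$. Take the uniform marginal on the $z_i$ and a uniformly random $y$. By its guarantee, the learner agrees with $y$ on at least $3n/4$ of the points in expectation.

Its random seed and its training inputs are independent of $y$. Given these, it can produce at most $2^N$ vectors of predictions. By the subgaussian maximal inequality, its expected agreement with $y$ is at most $n/2+\sqrt{nN(\ln2)/2}$. Hence $n\le8N\ln2\le6N$.

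Now follow the proof of Corollary 9 with $\epsilon=2\theta$. Take $\mathcal D'$ to be the law of $(x,h^*(x))$ conditioned on $c_\eta$; if this event is null, every classifier has excess error at most $2\theta$. A classifier with $err_{\mathcal D'}(h)\le\theta$ has excess error
$$\mathrm E\big[\,|2\eta-1|\,\mathbf 1(h\ne h^*)\big]\le2\theta+\theta.$$
The private selection adds at most $\theta$. ■

### 3.4. Implication for dataspace online learning

In the next result the examples are chosen by an adversary, and the learner is deterministic and works in the original space. The random projection appears only in the analysis.

**Theorem 11** *Under the conditions of Theorem 8, there is a deterministic online learner that makes at most $8Km^2/\tau^2$ mistakes on every sequence that lies in a concept of $\mathcal C$. Moreover, every finite sample from a concept contains at most $8Km^2/\tau^2$ examples from which this learner reproduces all the labels of the sample.*

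The second statement is a sample compression scheme whose size depends on neither $d$ nor the sample size. General partial concept classes admit no bounded scheme, even at VC dimension one (Alon et al., 2021).

Since the classifiers (4) are NN rules, we can also dispense with knowing the class.

**Corollary 12** *There is a deterministic online learner, depending only on $d$, $\tau$ and $m\ge1$, that makes at most $(9/\tau)^{O(m)}$ mistakes on every sequence lying in a concept of any invariant class with $m_\tau\le m$.*

**Proof** [of Theorem 11] Take a causal family with $Y=\{0,1\}^D$ whose paths lie in concepts of $\mathcal C$. Apply Theorem 8 to the uniform distribution on each path. Then (1) gives $D\le8\Lambda$, and Theorem 5(b) gives the learner.

For the second statement, keep feeding the learner an example of the sample that it currently misclassifies. Each such example is a mistake, so the process stops within $8\Lambda$ steps. ■

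**Proof** [of Corollary 12] In (4), the class enters only through the labels that $A$ assigns to the prototypes. Replace these labels by independent fair coins. The resulting distribution over classifiers depends only on $d,\tau,m$, and it is at least $2^{-|\mathcal P|}\,\Pi$ for each of the classes concerned. By (1), the union of these classes has Littlestone dimension at most $8(\Lambda+|\mathcal P|)$, where $|\mathcal P|\le(9/\tau)^{20m}$. Apply Theorem 5(b) to the union. ■

**Discussion** The conclusions themselves tolerate small departures. Since $(c^{\tau/2})^{\tau/2}=c^\tau$, our results apply to the sets $c^{\tau/2}$ after rescaling the ball. In the other direction, a shattered set is a causal family, and a private learner is in particular a learner. So for invariant classes, dimension-free batch, online and private learnability are equivalent, up to halving the tolerance.

Neither hypothesis can be removed. Without invariance, consider thresholds on the ordered basis vectors $e_1,\dots,e_d$. They have $m_{1/2}=1$, but Littlestone dimension $\lfloor\log_2(d+1)\rfloor$. Without tolerance, consider the concepts that give label 0 where $\|x\|\le s$ and label 1 where $\|x\|\ge s'$, for $s<s'$. This class is invariant and has VC dimension one, but its Littlestone dimension is infinite.

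For particular classes the bound can be far from the truth. For margin halfspaces it gives $O(\tau^{-6})$ mistakes, whereas the Perceptron makes $O(\tau^{-2})$. One might therefore suspect that the square, or the factor $\tau^{-2}$, is an artefact of the projection. The next section shows that both are needed at once.

## 4. Tightness of the quadratic law

**Theorem 13** *There are absolute constants $K_0,c_0>0$ such that the following holds. Let $\tau\le\frac1{16}$, $m\ge K_0\ln(1/\tau)$ and $d\ge m/\tau^2$. Then there is an invariant class $\mathcal C$ in $\mathbb R^d$ with $m_\tau(\mathcal C)\le m$ for which:*

*(a) every online learner, even a randomised one, makes at least $c_0m^2/\tau^2$ mistakes in expectation on some sequence lying in a concept;*

*(b) every $\alpha$-private learner that has error at most $1/4$ with probability at least $1/2$, under all distributions on concepts, uses at least $c_0m^2/(\alpha\tau^2)$ examples;*

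*(c) no distribution over classifiers satisfies the probability bound in (5), for all distributions on concepts, with an exponent $\Lambda<c_0m^2/\tau^2$.*

In the construction, the labels of earlier points are written faintly into their inner products with later points. A batch of examples contains enough later points to read most of the labels. An online learner is always asked about the latest point, for which nothing has been written yet.

The labels are grouped into $W$ words of $b$ bits. In this section we put
$$b=\Big\lfloor\frac{m}{40400}\Big\rfloor,\quad\ell=320b,\quad q=40\ell,\quad r=1000b,\quad W=\max\Big\{r,\Big\lfloor\frac{2^{-36}r}{\tau^2}\Big\rfloor\Big\}.$$
With $K_0=80800$ we have $b\ge\ln(1/\tau)$, and hence $\ln W\le\ln(r/\tau^2)\le9b$. Also $3q+2r\le m$ and $\ell+W\le d$. We use standard facts on nets and Gaussian matrices (Vershynin, 2018), and Gaussian concentration (Boucheron et al., 2013).

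The first lemma provides tags that can be recognised after an unknown rotation.

**Lemma 14** *For any index set of size at most $e^{10b}$, there are unit vectors $a_\nu\in\mathbb R^\ell$, at pairwise distances at least 1, with the following property. There is no matrix $T$ with $\|T\|_{op}\le1$ for which some $2q$ distinct indices $\nu_1,\nu_1',\dots,\nu_q,\nu_q'$ satisfy $\langle Ta_{\nu_s},a_{\nu'_s}\rangle\ge\frac34$ for all $s\le q$.*

**Proof** Draw the $a_\nu$ independently and uniformly from $\{\pm\ell^{-1/2}\}^\ell$. By Hoeffding's inequality, some pair has inner product above $\frac12$ with probability at most $e^{20b-\ell/8}=e^{-20b}$.

The unit ball of the operator norm has a $\frac14$-net of at most $9^{\ell^2}$ of its elements. If the property fails, then $\sum_s\langle Ta_{\nu_s},a_{\nu_s'}\rangle\ge q/2$ for some $T$ in the net. Fix $T$ and the indices, and condition on the $a_{\nu_s}$. The sum is then a Rademacher sum whose squared coefficients total at most $q/\ell$, so the inequality has probability at most $e^{-q\ell/8}$. There are at most $e^{20bq}=e^{q\ell/16}$ choices of indices. The union bound gives $9^{\ell^2}e^{-q\ell/16}\le e^{-0.3\ell^2}$. The two failure probabilities add up to less than 1. ■

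The second lemma provides the code in which the labels are written.

**Lemma 15** *There are real numbers $g_{ww'}(\beta)$, for $1\le w<w'\le W$ and $\beta\in\{0,1\}^b$, with the following two properties.*

*(i) For all $w_1<\dots<w_{2r}$ and all words $\beta_s\ne\beta'_s$, $s\le r$, the $r\times r$ matrix*
$$E_{st}=g_{w_sw_{r+t}}(\beta_s)-g_{w_sw_{r+t}}(\beta_s')$$
*satisfies $\|E\|_*\ge r^{3/2}/8$.*

*(ii) For $u=(u_1,\dots,u_W)\in(\{0,1\}^b)^W$, let $\Gamma(u)$ be the symmetric matrix with zero diagonal and entries $\Gamma(u)_{ww'}=g_{ww'}(u_w)$ for $w<w'$. Then $\|\Gamma(u)\|_{op}\le12\sqrt W$ for at least half of all $u$.*

**Proof** Take the numbers to be i.i.d. standard Gaussian.

(i) Each $E$ is distributed as $\sqrt2\,G$, where $G$ is a standard Gaussian $r\times r$ matrix. We have $\|G\|_F^2\le\|G\|_*\|G\|_{op}$ and $\mathrm E\|G\|_{op}\le2\sqrt r$. The Gaussian Poincaré inequality gives $(\mathrm E\|G\|_F)^2\ge r^2-1$. By Cauchy–Schwarz,
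$$\mathrm E\|G\|_*\ge\frac{r^2-1}{2\sqrt r}\ge\tfrac38r^{3/2}.$$
The nuclear norm is $\sqrt r$-Lipschitz with respect to $\|\cdot\|_F$, so $\Pr[\|G\|_*<r^{3/2}/8]\le e^{-r^2/32}$. The number of matrices $E$ is at most $W^{2r}4^{br}\le e^{20br}=e^{r^2/50}$. Hence (i) fails with probability less than $\frac14$.

(ii) For fixed $u$, adding an independent centred Gaussian diagonal to $\Gamma(u)$ gives the law of $(G+G^T)/\sqrt2$, where $G$ is now $W\times W$. By Jensen's inequality, $\mathrm E\|\Gamma(u)\|_{op}\le2\sqrt{2W}\le3\sqrt W$. By Markov's inequality, the expected fraction of $u$ that violate the bound is at most $\frac14$. So (ii) fails with probability at most $\frac12$. ■

**Proof** [of Theorem 13]

*The class.* Let $D=bW$, and let $Y\subset\{0,1\}^D$ be the set of strings $u$ that satisfy the bound in Lemma 15(ii). Then $|Y|\ge2^{D-1}$. For $u\in Y$, the matrix $I+\Gamma(u)/(24\sqrt W)$ is positive definite with unit diagonal. Let $v_1(u),\dots,v_W(u)\in\mathbb R^W$ be the rows of its lower triangular Cholesky factor. These are unit vectors. The row $v_w(u)$ is determined by the leading $w\times w$ block of the matrix, and hence by $u_1,\dots,u_{w-1}$.

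A *node* is a pair $\nu=(w,\pi)$, where $w\le W$ and $\pi$ is a binary string of length less than $b$. There are at most $W2^b\le e^{10b}$ nodes, so Lemma 14 gives them tags $a_\nu$. For $u\in Y$, let the concept $c_u$ contain one point for each node $(w,\pi)$ such that $\pi$ is a prefix of $u_w$. This point is
$$x_u(w,\pi)=\Big(\tfrac12a_{(w,\pi)},\ \tfrac1{16}v_w(u)\Big)\in\mathbb R^{\ell+W}\subset\mathbb R^d,$$
and its label is the bit of $u_w$ that follows $\pi$. All these points lie in $\mathbb B$. Let $\mathcal C$ consist of all rotations of the concepts $c_u$.

*The lower bounds.* List the points of $c_u$ in order of $w$, and then of the length of $\pi$. Their labels spell out $u$, and each point depends only on the labels before it. We thus have a causal family of length $D$. Here $D\ge1000$, and $D\ge2^{-37}br/\tau^2$, which is a constant multiple of $m^2/\tau^2$ or more.

For (a), draw $u$ uniformly from $Y$. By Lemma 6, a deterministic learner makes more than $D/4$ mistakes with probability at least $1-2e^{-D/8}\ge\frac12$. Averaging over its seed, a randomised learner makes at least $D/8$ mistakes in expectation on some path.

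For (c), inequality (1) gives $\Lambda\ge D/8-\ln2$.

For (b), run the learner on one fixed data set of size $N$. Any other data set is reached by $N$ replacements. So for each path, the output has error at most $\frac14$ under the uniform distribution on that path with probability at least $\frac12e^{-\alpha N}$. Then (1) gives $\alpha N\ge D/8-\ln4\ge D/9$.

*The tolerant dimension.* Suppose that $z_1,\dots,z_n$ are $\tau$-shattered, with $n=3q+2r\le m$. We derive a contradiction.

Distinct points of a concept are at least $\frac12$ apart, and any two of the $z_s$ can be given different labels. Hence $\|z_s-z_t\|\ge\frac12-2\tau>2\tau$ for $s\ne t$.

The all-zero labelling provides a string $u$, a rotation $U$, and nodes $\nu_s$ with label 0 in $c_u$, such that $\|Ux_u(\nu_s)-z_s\|\le\tau$. The all-one labelling similarly provides $u'$, $U'$ and $\nu'_s$. By the separation of the $z_s$, the nodes $\nu_s$ are distinct, and so are the nodes $\nu'_s$. Moreover,
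$$\|Ux_u(\nu_s)-U'x_{u'}(\nu_s')\|\le2\tau\qquad\text{for all }s. \tag{9}$$

We first show that $\nu_s=\nu'_s$ for many $s$. By (9),
$$\|U(a_{\nu_s},0)-U'(a_{\nu_s'},0)\|\le2\big(2\tau+\tfrac2{16}\big)\le\tfrac12.$$
Thus $\langle Ta_{\nu_s},a_{\nu_s'}\rangle\ge\frac78$, where $T$ is the leading $\ell\times\ell$ block of $U'^TU$. Each pair $\{\nu_s,\nu_s'\}$ meets at most two of the other pairs. If $\nu_s\ne\nu_s'$ for $3q$ values of $s$, we could therefore select $q$ disjoint pairs, contrary to Lemma 14. So there are $2r$ values of $s$ with $\nu_s=\nu'_s=(w_s,\pi_s)$.

For each of these, $\pi_s$ is followed by 0 in $u_{w_s}$ and by 1 in $u'_{w_s}$. Hence $u_{w_s}\ne u'_{w_s}$, and $\pi_s$ is the longest common prefix of these two words. In particular $w_s$ determines $\nu_s$, so the $w_s$ are distinct. Renumber them so that $w_1<\dots<w_{2r}$. This shows that $W\ge2r$, so by the definition of $W$,
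$$\sqrt{r/W}\ge2^{18}\tau. \tag{10}$$

Let $X_1$ and $X_2$ be the $d\times r$ matrices whose columns are $Ux_u(\nu_s)$, for $s\le r$ and for $r<s\le2r$ respectively. Define $X_1'$ and $X_2'$ in the same way from $U'$ and $u'$. The tags contribute equally to $X_1^TX_2$ and to $X_1'^TX_2'$. Therefore
$$X_1^TX_2-X_1'^TX_2'=\frac{E}{256\cdot24\sqrt W},$$
where $E$ is the matrix of Lemma 15(i) with $\beta_s=u_{w_s}$ and $\beta'_s=u'_{w_s}$. On the other hand, (9) gives
$$\|X_1^TX_2-X_1'^TX_2'\|_*\le\|X_1-X_1'\|_F\|X_2\|_F+\|X_1'\|_F\|X_2-X_2'\|_F\le4\tau r.$$
Since $\|E\|_*\ge r^{3/2}/8$, we obtain $\sqrt{r/W}\le3\cdot2^{16}\,\tau$. This contradicts (10), so $m_\tau(\mathcal C)<n\le m$. ■

Lemma 14 also shows that an exponential dependence on $m$ is unavoidable in Corollary 12, in the same range of parameters. Take $\lfloor e^{10b}\rfloor$ tags, label the points $\frac12a_\nu$ in any fixed way, and form all rotations of this one concept. In the argument above we now have $\nu_s\ne\nu_s'$ for every $s$, so this class has $m_\tau<3q\le m$. If the labelling is random and unknown to the learner, it errs on half of the tags in expectation.

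## 5. Conclusions

We showed that for rotation-invariant learning in the unit ball with tolerance $\tau$, a sample complexity of $m$ implies a mistake bound and a sample compression size of $O(m^2/\tau^2)$. The same order holds for the private sample complexity at constant accuracy and privacy. The common source of these bounds is a compressive NN classifier that is accurate with dimension-free probability before it has seen any data. This supports, in two further learning settings, the view of Kabán (2015) that random projections reveal why small samples can suffice.

For mistakes and for pure privacy, the bounds are sharp when $\tau\le1/16$, $m\gtrsim\log(1/\tau)$ and $d\ge m/\tau^2$. We have not determined the exact order for smaller $m$, or under approximate differential privacy. It also remains open when an efficient invariant learner can be converted into an efficient online or private one.
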